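\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newcommand{\bl}{\boldsymbol}
\newcommand{\ml}{\mathcal}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Optimality of Greedy Primal-Dual Scheduling:\\ A Limit Point Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short discrete-time proof of the optimality and
feasibility theorems of Li and Negi for greedy primal-dual scheduling
under uncertain parameters. The setting has finitely many states and
modes, positive limiting state frequencies, convergent empirical
parameters, and continuously differentiable convex cost and
constraints. The constraints must remain feasible when tightened by
$\epsilon$, and the slack range must be large enough for each of them.
For a class of convex penalties that includes the usual power
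penalties, the asymptotic cost is almost surely at most the tightened
optimum, and the constraints hold asymptotically if the penalty weight
is large. The proof looks a short distance backward in time from the
worst limit point of the algorithm, and needs no fluid limits. It also
avoids convexity of the penalized objective, which the original proof
uses and which can fail for nonlinear constraints.
\end{abstract}

\section{Introduction}
\label{sec_intro}

A wireless scheduler must often act before it knows the arrival rates
or the channel statistics. The max-weight rule \cite{TE92} stabilizes
a network without this knowledge, and the greedy primal-dual method of
Stolyar \cite{Stolyar05} also optimizes a utility. Li and Negi
\cite{LN10} proposed a scheduler of this type for convex problems
whose parameters are learned as time averages. Their main result
\cite[Theorems 1 and 2]{LN10} is that the scheduler is asymptotically
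near-optimal and feasible with probability 1 (w.p.1), when the network
processes obey the Strong Law of Large Numbers (SLLN). No independence
or rate of convergence is assumed.

The proof in \cite{LN10} passes through continuous time. It extracts
fluid limits by the Arzel\`a--Ascoli theorem, shows that their
derivatives solve two linear programs, integrates a Lyapunov
inequality, and transfers the conclusion back to the slotted system.
The Lyapunov inequality uses convexity of a penalized objective $g$.

In this paper we prove both theorems, under Assumptions
\ref{as_slln}--\ref{as_pen} below, from two elementary facts. First,
the limit point of the algorithm at which $g$ is largest is
\emph{stationary} (Lemma \ref{lem_worst}). Otherwise the algorithm
would be descending as it arrives there, and slightly earlier times
would supply a worse limit point. Second, every stationary point
minimizes $g$ (Lemma \ref{lem_global}). These two lemmas replace
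Lemmas 4--7 and the Appendix of \cite{LN10}. They use only compactness
in Euclidean space, an identity for averages, a first-order expansion,
and the tangent inequality for convex functions. They also close a
gap, since $g$ need not be convex when the constraints are nonlinear.

We know of no earlier proof of these theorems besides that of
\cite{LN10}, but several analyses are related. The scheduler is a
block form of the Frank--Wolfe method \cite{FW56}. Neely
\cite{Neely19} gave a short analysis of running-average Frank--Wolfe
scheduling, and Wei and Neely \cite{WN18} treated a variant with
linear constraints. Unlike us, they obtain convergence rates, but they
assume i.i.d.\ states and Lipschitz gradients, and their bounds are in
expectation. The sample path results of \cite{Neely10} require a
conditional drift bound in every slot, which SLLN does not provide.

Closest in spirit is the theory of Bena\"im, Hofbauer and Sorin
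\cite{BHS05}, extended to asynchronous updates by Perkins and Leslie
\cite{PL11}. There the limit set is first shown to be invariant under
a differential inclusion. The idea of examining an extremum of a
Lyapunov function on the limit set comes from that theory, and Hough
\cite{Hough26} follows its trajectories backward to analyze
Frank--Wolfe for monotone variational inequalities. Our contribution
is to take the backward step directly on the averages, so that no
trajectory or invariance theorem is needed. Other ingredients are also
known. The local exclusion of strictly inferior vertices appears in
the Appendix of \cite{LN10}, and as face identification in
\cite{Harks26}. The nonnegativity of the multipliers produced by slack
variables is classical in penalty methods (e.g., \cite{Rock74}). The
final passage from $g$ to the cost and the constraints follows
\cite{LN10}. All of these steps are proved here.

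Section \ref{sec_model} states the problem, and Section \ref{sec_alg}
recalls the scheduler. Section \ref{sec_proof} contains the entire
proof. Section \ref{sec_examples} compares our assumptions with those
of \cite{LN10} through examples, and Section \ref{sec_conclusion}
concludes.

\section{Network Model and Problem Formulation}
\label{sec_model}

In this section we recall the part of the model of \cite{LN10} on
which the two theorems depend.

\subsection{Network Model}

In slot $t=1,2,\ldots$ the scheduler observes a state
$m(t)\in\{1,\ldots,M\}$ and selects one of the finitely many resource
allocation modes of that state. Let $S_m(t)$ count the visits to state
$m$ up to slot $t$. An unknown parameter vector $\bl y$ is estimated
by $\bl y(t)=\bl Y(t)/t$, where $\bl Y(t)$ is an observed cumulative
process, such as the packet arrivals.

\begin{assumption}\label{as_slln}
W.p.1, $\bl y(t)\to\bl y$ and $S_m(t)/t\to\pi^{(m)}>0$ for every $m$.
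\end{assumption}

\subsection{Optimization Problem}

Let $\bl x^{(m)}$ be a probability vector over the modes of state $m$.
Then $\bl x=(\bl x^{(1)},\ldots,\bl x^{(M)})$ ranges over a product of
simplices $\ml X$. The target problem is
\begin{equation*}
\textsf{OPT: }\min_{\bl x\in\ml X} f(\bl x;\bl y)
\quad\textrm{s.t.}\quad \bl h(\bl x;\bl y)\preceq\bl 0,
\end{equation*}
where $\bl h=(h_1,\ldots,h_J)$ may encode, for instance, rate
stability and power budgets.

\begin{assumption}\label{as_convex}
The functions $f,h_1,\ldots,h_J$ are continuously differentiable in
$(\bl x,\bl y)$, and convex in $\bl x$ on $\ml X$.
\end{assumption}

An omitted parameter always means the true one, so that
$f(\bl x)=f(\bl x;\bl y)$. All norms are Euclidean.

\section{Scheduling Algorithm}
\label{sec_alg}

The scheduler operates on a penalized form of \textsf{OPT}, which we
describe first.

\subsection{Transformed Problem}

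Fix $\epsilon>0$, introduce a slack vector $\bl z$, and write
\begin{equation*}
\bl w=(\bl x,\bl z)\in\ml K\triangleq\ml X\times[\epsilon,z_{\max}]^J.
\end{equation*}
The optimal cost of the tightened problem is
\begin{equation}\label{eqn_tight}
f^\star_\epsilon=\min\{f(\bl x):\ (\bl x,\bl z)\in\ml K,\
\bl h(\bl x)+\bl z=\bl 0\}.
\end{equation}

\begin{assumption}\label{as_slack}
Problem (\ref{eqn_tight}) is feasible, and
\begin{equation}\label{eqn_zmax}
h_i(\bl x)+z_{\max}\geq0\quad\textrm{for all }\bl x\in\ml X
\textrm{ and all }i.
\end{equation}
\end{assumption}

If \textsf{OPT} is strictly feasible, this holds for all small
$\epsilon$ and large $z_{\max}$. For a weight $\beta>0$, the penalized
problem is
\begin{equation*}
\textsf{PEN: }\min_{\bl w\in\ml K}\ g(\bl w;\bl y)\triangleq
f(\bl x;\bl y)+\beta P\big(\bl h(\bl x;\bl y)+\bl z\big).
\end{equation*}
We write $g^\star$ for its value, and $\nabla g$ for the gradient in
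$\bl w$.

\begin{assumption}\label{as_pen}
$P$ is convex and continuously differentiable, $P(\bl 0)=0$, and
$P(\bl r)>0$ for $\bl r\neq\bl 0$. Further,
$\partial_iP(\bl r)\geq0$ whenever $r_i\geq0$.
\end{assumption}

The penalty $P(\bl r)=\|\bl r\|^\alpha/\alpha$ of \cite{LN10} has
these properties for every $\alpha>1$.

\subsection{Algorithm Description}

Let $x^{(m)}_k(t)$ be the fraction of the first $S_m(t)$ visits to
state $m$ in which mode $k$ was selected. Let
$\bl z(t)=\frac1t\sum_{\tau=1}^t\bl u(\tau)$, with $\bl u(\tau)$ as in
Algorithm \ref{alg}, and put $\bl w(t)=(\bl x(t),\bl z(t))$. The
initial values $\bl w(0)\in\ml K$ and $\bl y(0)$ are arbitrary, and
$\bl x^{(m)}(t)$ keeps its initial value until state $m$ first occurs.

\begin{algorithm}
\caption{The scheduler of Li and Negi, in slot $t$}\label{alg}
\begin{algorithmic}
\STATE Let $m=m(t)$ and $\bl d=\nabla g(\bl w(t-1);\bl y(t-1))$.
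\STATE {\bf Step 1.} Select a mode $k$ whose $x^{(m)}_k$-entry of
$\bl d$ is smallest, breaking ties arbitrarily.
\STATE {\bf Step 2.} For each $i$, set $u_i(t)=\epsilon$ if the
$z_i$-entry of $\bl d$ is nonnegative, and $u_i(t)=z_{\max}$
otherwise.
\end{algorithmic}
\end{algorithm}

The two steps are instances of one rule. Call
$\bl x^{(1)},\ldots,\bl x^{(M)},z_1,\ldots,z_J$ the \emph{blocks} of
$\bl w$. Then $\ml K=\prod_b\ml K_b$, where each $\ml K_b$ is a
simplex or an interval. Whenever block $b$ is updated, the algorithm
selects a vertex $\bl v$ of $\ml K_b$ that minimizes $\bl d_b^T\bl v$,
and $\bl w_b(t)$ is the average of the $N_b(t)$ vertices selected so
far. The count $N_b(t)$ is either $S_m(t)$ or $t$, so $N_b(t)/t$ has a
positive limit w.p.1.

\section{Optimality Proof}
\label{sec_proof}

Throughout this section Assumptions \ref{as_slln}--\ref{as_pen} are in
force. We fix a sample path on which the limits in Assumption
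\ref{as_slln} hold, after which the argument is deterministic.

\subsection{Limit Points}

Let $\Omega\subseteq\ml K$ be the set of subsequential limits of
$\bl w(t)$. It is nonempty and compact, so $g$ attains a maximum on
it. Call $\bar{\bl w}\in\ml K$ \emph{stationary} if
\begin{equation}\label{eqn_stat}
\nabla g(\bar{\bl w})^T(\bl w-\bar{\bl w})\geq0
\quad\textrm{for all }\bl w\in\ml K.
\end{equation}

\begin{lemma}\label{lem_worst}
Any maximizer $\bar{\bl w}$ of $g$ over $\Omega$ is stationary.
\end{lemma}

The idea is as follows. Near $\bar{\bl w}$, the algorithm moves toward
the face of $\ml K$ that minimizes the linearization of $g$. Undoing a
small fraction of its history therefore gives another limit point,
displaced away from that face. This point would have a larger value of
$g$ unless $\bar{\bl w}$ lies on the face. No convexity of $g$ is
involved.

\begin{IEEEproof}
Let $\bl c=\nabla g(\bar{\bl w})$, and let $\ml F=\prod_b\ml F_b$ be
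the compact convex set of minimizers of $\bl c^T\bl w$ over $\ml K$.
Each of the finitely many vertices of $\ml K_b$ outside $\ml F_b$ is
strictly worse than a vertex in $\ml F_b$, and stays so when $\bl c$
is slightly perturbed. Since $\nabla g$ is continuous and
$\bl y(t)\to\bl y$, there is $\delta>0$ such that, for all large $s$,
\begin{equation}\label{eqn_face}
\begin{gathered}
\textrm{if }\|\bl w(s)-\bar{\bl w}\|<\delta,\textrm{ then each vertex}\\
\textrm{selected in slot }s+1\textrm{ lies in its }\ml F_b.
\end{gathered}
\end{equation}

For $s\leq t$, let $\bl a_b(s,t)\in\ml K_b$ be the average of the
vertices selected for block $b$ in slots $s+1,\ldots,t$ (any point of
$\ml K_b$ if there are none). Splitting the average $\bl w_b(t)$ at
time $s$ gives, once $N_b(s)>0$,
\begin{equation}\label{eqn_back}
\bl w_b(s)=\bl w_b(t)+\Big(\frac{N_b(t)}{N_b(s)}-1\Big)
\big(\bl w_b(t)-\bl a_b(s,t)\big).
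\end{equation}

Let $D$ be the diameter of $\ml K$, and fix $\eta>0$ with
$\eta D<\delta$. Choose $t_n\to\infty$ with
$\bl w(t_n)\to\bar{\bl w}$, and put
$s_n=\lfloor t_n/(1+\eta)\rfloor$. Because $N_b(t)/t$ has a positive
limit,
\begin{equation}\label{eqn_ratio}
N_b(t_n)/N_b(s_n)\to1+\eta\quad\textrm{for every }b.
\end{equation}
As $N_b$ is nondecreasing, (\ref{eqn_back}) and (\ref{eqn_ratio}) give
\begin{equation*}
\limsup_{n\to\infty}\max_{s_n\leq s\leq t_n}
\|\bl w(s)-\bar{\bl w}\|\leq\eta D<\delta.
\end{equation*}
For large $n$, every block is updated in slots $s_n+1,\ldots,t_n$ by
(\ref{eqn_ratio}), and so $\bl a(s_n,t_n)\in\ml F$ by
(\ref{eqn_face}). Along a subsequence, $\bl a(s_n,t_n)$ converges to
some $\bl a_\eta\in\ml F$. Passing to the limit in (\ref{eqn_back})
with $(s,t)=(s_n,t_n)$ shows that
\begin{equation*}
\bar{\bl w}+\eta(\bar{\bl w}-\bl a_\eta)\in\Omega.
\end{equation*}
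Consequently, as $\eta\downarrow0$,
\begin{eqnarray*}
0&\stackrel{(a)}{\geq}&
g\big(\bar{\bl w}+\eta(\bar{\bl w}-\bl a_\eta)\big)-g(\bar{\bl w})\\
&\stackrel{(b)}{=}&
\eta\Big(\bl c^T\bar{\bl w}-\min_{\bl w\in\ml K}\bl c^T\bl w\Big)+o(\eta),
\end{eqnarray*}
where $(a)$ is the maximality of $\bar{\bl w}$, and $(b)$ is the
first-order expansion of $g$ at $\bar{\bl w}$, with
$\bl a_\eta\in\ml F$ and $\|\bar{\bl w}-\bl a_\eta\|\leq D$. Dividing
by $\eta$ and letting $\eta\downarrow0$ yields (\ref{eqn_stat}).
\end{IEEEproof}

\subsection{Optimality Proof}

We next show that stationarity suffices, even if $g$ is not convex.

\begin{lemma}\label{lem_global}
Every stationary point $\bar{\bl w}=(\bar{\bl x},\bar{\bl z})$ solves
\textsf{PEN}.
\end{lemma}

\begin{IEEEproof}
Put $\bar{\bl r}=\bl h(\bar{\bl x})+\bar{\bl z}$ and
$\bl\lambda=\beta\nabla P(\bar{\bl r})=\nabla_{\bl z}g(\bar{\bl w})$.
If $\lambda_i<0$, then (\ref{eqn_stat}) forces $\bar z_i=z_{\max}$.
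But then $\bar r_i\geq0$ by (\ref{eqn_zmax}), and $\lambda_i\geq0$ by
Assumption \ref{as_pen}, a contradiction. Hence
$\bl\lambda\succeq\bl0$. For any $\bl w=(\bl x,\bl z)\in\ml K$,
\begin{align*}
&g(\bl w)-g(\bar{\bl w})\\
&\quad\stackrel{(a)}{\geq}f(\bl x)-f(\bar{\bl x})
+\bl\lambda^T\big(\bl h(\bl x)-\bl h(\bar{\bl x})+\bl z-\bar{\bl z}\big)\\
&\quad\stackrel{(b)}{\geq}\Big(\nabla f(\bar{\bl x})
+\sum_i\lambda_i\nabla h_i(\bar{\bl x})\Big)^T(\bl x-\bar{\bl x})
+\bl\lambda^T(\bl z-\bar{\bl z})\\
&\quad\stackrel{(c)}{=}\nabla g(\bar{\bl w})^T(\bl w-\bar{\bl w})\geq0,
\end{align*}
where $(a)$ is the convexity of $P$, $(b)$ is the convexity of $f$ and
the $h_i$ together with $\bl\lambda\succeq\bl0$, and $(c)$ is the
chain rule.
\end{IEEEproof}

The two lemmas give the first theorem of \cite{LN10}.

\begin{theorem}(\emph{optimal cost})\label{the_cost}
Under Assumptions \ref{as_slln}--\ref{as_pen}, for any $\beta>0$,
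w.p.1 every limit point of $\bl w(t)$ solves \textsf{PEN}, and
\begin{equation*}
\limsup_{t\to\infty}f(\bl x(t);\bl y(t))\leq f^\star_\epsilon.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
By Lemmas \ref{lem_worst} and \ref{lem_global}, the maximum of $g$
over $\Omega$ is $g^\star$. Also $g^\star\leq f^\star_\epsilon$, since
$g=f$ at the feasible points of (\ref{eqn_tight}). Thus every
$(\bl x,\bl z)\in\Omega$ satisfies
\begin{equation}\label{eqn_main}
f(\bl x)+\beta P(\bl h(\bl x)+\bl z)=g^\star\leq f^\star_\epsilon.
\end{equation}
By compactness, continuity and $\bl y(t)\to\bl y$, the limit superior
in the theorem equals $f(\bl x)$ for some $(\bl x,\bl z)\in\Omega$.
The bound follows because $P\geq0$.
\end{IEEEproof}

\subsection{Feasibility Proof}

The second theorem of \cite{LN10} is also a consequence of
(\ref{eqn_main}). Let $\kappa=\min_{\|\bl r\|=\epsilon}P(\bl r)>0$,
which is $\epsilon^\alpha/\alpha$ for the power penalty, and let
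$f_{\min}=\min_{\bl x\in\ml X}f(\bl x)$.

\begin{theorem}(\emph{feasibility})\label{the_feas}
Under Assumptions \ref{as_slln}--\ref{as_pen}, if
$\beta>(f^\star_\epsilon-f_{\min})/\kappa$, then w.p.1
\begin{equation*}
\limsup_{t\to\infty}h_i(\bl x(t);\bl y(t))<0\quad\textrm{for every }i.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
As before, the limit superior equals $h_i(\bl x)$ for some
$(\bl x,\bl z)\in\Omega$. If $h_i(\bl x)\geq0$, then
$\bl r=\bl h(\bl x)+\bl z$ has $\|\bl r\|\geq r_i\geq\epsilon$. Since
$P$ is convex and $P(\bl0)=0$, this gives $P(\bl r)\geq\kappa$. Then
(\ref{eqn_main}) yields $f_{\min}+\beta\kappa\leq f^\star_\epsilon$,
contrary to the choice of $\beta$.
\end{IEEEproof}

Finally, $f^\star_\epsilon$ is within $O(\epsilon)$ of the value
$f^\star$ of \textsf{OPT}. Indeed, let $\bl x^\star$ solve
\textsf{OPT}, and let $\bl x^\circ\in\ml X$ satisfy
$\bl h(\bl x^\circ)\preceq-\sigma\bl1$ with $\sigma\geq\epsilon$. By
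convexity and (\ref{eqn_zmax}), the point
$(1-\epsilon/\sigma)\bl x^\star+(\epsilon/\sigma)\bl x^\circ$ is
feasible for (\ref{eqn_tight}). Hence
$f^\star_\epsilon\leq f^\star+(\epsilon/\sigma)(f(\bl x^\circ)-f^\star)$.

\section{Examples and Discussion}
\label{sec_examples}

In this section we match our assumptions with those of \cite{LN10}.
Nothing here is needed for the proof. We did not use the assumption of
\cite{LN10} that $\bl Y(t)$ has bounded increments.

\emph{State frequencies.} Positivity of $\pi^{(m)}$ is implicit in
\cite{LN10}, whose fluid variables are defined by dividing by
$\pi^{(m)}$. It cannot simply be dropped. Suppose that a state $m$
with two modes occurs only once, $f=\|\bl x^{(m)}\|^2$, and
$\bl h\equiv-\epsilon\bl1$. Then the cost is eventually $1$, whereas
$f^\star_\epsilon=1/2$. However, states of frequency zero are harmless
if $f(\cdot\,;\bl y)$ and $\bl h(\cdot\,;\bl y)$ do not depend on
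their blocks, as in the $\pi$-weighted examples of \cite{LN10}. One
then applies the proof to the remaining blocks. Statement
(\ref{eqn_face}) stays valid because
$\nabla g(\cdot\,;\bl y(t))\to\nabla g(\cdot\,;\bl y)$ uniformly on
$\ml K$.

\emph{Convex penalized objectives.} Step $(c)$ in the proof of
\cite[Lemma 7]{LN10} uses convexity of $g$ on $\ml K$. Whenever that
convexity holds, for example with affine $\bl h$, Lemma
\ref{lem_global} is just the tangent inequality. Our proof then needs
neither (\ref{eqn_zmax}) nor the form $P(\bl h+\bl z)$. It applies to
any continuously differentiable penalty $p(\bl w;\bl y)\geq0$ that
makes $g$ convex and vanishes exactly when $\bl h+\bl z=\bl0$. In
Theorem \ref{the_feas} one takes for $\kappa$ the positive minimum of
$p$ on the compact set $\{\bl w\in\ml K:\max_ih_i(\bl x)\geq0\}$; if
this set is empty, there is nothing to prove.

\emph{A nonconvex instance.} Take one state with two modes,
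$\bl x=(\theta,1-\theta)$, $f=0$, $\epsilon=1$,
$P(\bl r)=\|\bl r\|^2/2$, and
\begin{equation*}
h_1=4\theta-2,\qquad h_2=(4\theta-3)^2-10.
\end{equation*}
With $z_{\max}=10$ all four assumptions hold. At $\theta=3/4$ and
$\bl z=(1,1)$, however,
$\partial^2g/\partial\theta^2=\beta(16-9\cdot32)<0$. So the convexity
used in \cite{LN10} fails, while Theorems \ref{the_cost} and
\ref{the_feas} still apply.

\emph{The slack range.} In \cite{LN10}, $z_{\max}$ is taken large
enough to make the inequality and equality forms of the constraints
equivalent. Condition (\ref{eqn_zmax}) says exactly this for each
tightened constraint separately. Equality of the two joint feasible
sets alone would not suffice. In the last instance with $z_{\max}=6$,
both sets are $\{0\leq\theta\leq1/4\}$. But at $\theta=1$ and
$\bl z=(1,6)$ we have $\partial g/\partial\theta=-12\beta$ and
$\nabla_{\bl z}g=(3\beta,-3\beta)$. Started at this point, Algorithm
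\ref{alg} never leaves it, and $h_1=2>0$ forever, whatever the value
of $\beta$.

\section{Conclusion}
\label{sec_conclusion}

We have proved the optimality and feasibility theorems of Li and Negi,
under Assumptions \ref{as_slln}--\ref{as_pen}, without leaving
discrete time. The averaging identity (\ref{eqn_back}) shows that the
worst limit point is stationary, and the sign of the slack multipliers
shows that stationary points are optimal.

\end{document}
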